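# The Statistical Cost of Detecting Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations does it take to tell whether a causal system has any feedback? We answer this question for linear non-Gaussian models with unknown order, coefficients and noise laws. The task is to distinguish acyclic models from models at Frobenius distance $\gamma$ from acyclicity. For $p$ variables and average indegree $d$, the minimax sample complexity is $p\min\{d,\sqrt p\}/\gamma^2$ up to logarithmic factors. When $d\le p^{1/2-a}$ for a fixed $a>0$, it has exact order $pd\log p/\gamma^2$, so deciding this one bit costs as much as estimating the entire model. Beyond $d=\sqrt p$ the cost stops growing: order $p^{3/2}/\gamma^2$ samples suffice for arbitrary graphs, while estimation needs order $p^2/\gamma^2$. A polynomial-time test attains the $p^{3/2}$ rate up to logarithms. The same sample bounds govern testing whether all strongly connected components have size at most $s$, for every $s$ up to order $p/\log p$. We also show that approximately ordering a dense acyclic model has sample complexity of exact order $p^{3/2}/\gamma^2$. No minimum edge weight, faithfulness condition or dependence margin is assumed.

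## 1 Introduction

Most causal discovery methods assume that the graph is acyclic. In linear non-Gaussian (LiNG) models this assumption can be checked, because the observational law determines the strongly connected components (SCCs) and the edges between them (Lacerda et al., 2008; Madaleno et al., 2026).

Oh, Han and Park (2026) studied the sample cost of recovering this structure exactly. Their upper bound depends on two separation margins, each a minimum over all candidate blocks, and they leave open how the margins relate to the coefficients. Any guarantee of exact recovery must deteriorate as the weakest relevant edge vanishes. Yet substantial feedback can be spread over many edges, none of which is individually detectable.

We therefore measure feedback by its total size, the Frobenius norm of the coefficients that must be deleted to remove it. We ask how many samples are needed to detect feedback of size $\gamma$. The answer is governed by
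$$
L:=p\min\Big\{d\log\frac{ep}{d},\ \sqrt p\Big\},
$$
where $d$ bounds the average indegree. Order $L/\gamma^2$ samples suffice, and this is necessary up to logarithmic factors. The SCC size does not appear in $L$.

**Related work.** ICA-LiNGAM chooses a causal order by minimizing the sum of squared backward coefficients (Shimizu et al., 2006). Our target is the population version of that criterion. Estimating the model first, at the optimal rate for independent component analysis (ICA) of Auddy and Yuan (2023), takes order $p^2/\gamma^2$ samples. We know of no earlier minimax rate for testing acyclicity in a structural equation model. Appendix A gives further comparisons and credits the tools we use.

We make three contributions.

- **Lower bounds.** We construct acyclic and strongly cyclic models that cannot be distinguished with fewer than $L/\gamma^2$ samples, up to constants for sparse graphs and up to logarithms in general (Theorem 3.1). We also bound the costs of ordering and estimation (Theorem 3.2).
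- **Detection before estimation is possible.** From order $p^{3/2}/\gamma^2$ samples we estimate the backward weight of every ordered partition simultaneously (Theorem 5.1).
- **An efficient test.** Acyclicity can be tested in polynomial time with $O(p^{3/2}\log^3p/\gamma^2)$ samples (Theorem 5.2).

The appendices contain all proofs.

## 2 Model and detection target

**Cyclic LiNG model.** We observe $n$ independent copies of $X\in\mathbb R^p$, $p\ge3$, where
$$
X=BX+\varepsilon .
$$
The matrix $B$ has zero diagonal, $I-B$ is invertible, and $j\to k$ is an edge when $B_{kj}\ne0$. The noises are independent and centered. Put
$$
\xi_k=\varepsilon_k/\operatorname{sd}(\varepsilon_k),\qquad W=\operatorname{diag}(\operatorname{sd}(\varepsilon_k))^{-1}(I-B),\qquad M=W^{-1}.
$$
Then $WX=\xi$ and $\Sigma:=\operatorname{Cov}(X)=MM^\top$. The $k$th row of $W$ is $w_k^\top$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. For a set $F$ of index pairs, $A_F$ is the matrix $A$ with all entries outside $F$ set to zero.

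**Assumption 2.1 (Tails and conditioning).** Every $k$ has $\|\xi_k\|_{\psi_2}\le K$, and the eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$.

**Assumption 2.2 (Non-Gaussianity).** Every $k$ has $\sup_x|\Pr(\xi_k\le x)-\Phi(x)|\ge\nu$, where $\Phi$ is the standard normal distribution function.

Assumption 2.1 is the regularity condition of Oh et al. (2026), up to constants. Assumption 2.2 excludes the single Gaussian noise that they permit. The noise laws are unknown, may differ across variables and need not have densities.

For $1\le d\le p$, let $\mathcal M_{p,d}$ be the class of models that satisfy both assumptions and have at most $pd$ edges. The case $d=p$ places no restriction on the graph.

**Detection target.** An *$s$-layout* assigns a level $\sigma(k)$ to each equation and a level $\pi(j)$ to each variable. Levels lie in $\{0,\dots,p-1\}$, and $|\sigma^{-1}(t)|=|\pi^{-1}(t)|\le s$ for every $t$. Its *backward set* is
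$$
F(\sigma,\pi)=\{(k,j):\sigma(k)<\pi(j)\}.
$$
The *feedback strength* above size $s$ is
$$
\operatorname{fb}_s=\min_{s\text{-layouts}}\|W_{F(\sigma,\pi)}\| .
$$
The law of $X$ determines $W$ up to the order and signs of its rows (Comon, 1994), so it determines $\operatorname{fb}_s$. Estimation of $W$ is always understood up to this ambiguity.

**Lemma 2.3.** If $\|W_{F(\sigma,\pi)}\|<\min_kW_{kk}$, then $\sigma=\pi$. Moreover, $\operatorname{fb}_s=0$ if and only if every SCC has size at most $s$.

For unit noise variances and $\operatorname{fb}_1<1$, the quantity $\operatorname{fb}_1$ is thus exactly the Frobenius distance from $B$ to the acyclic coefficient matrices. We study the problem
$$
H_0:\operatorname{fb}_s=0\qquad\text{against}\qquad H_1:\operatorname{fb}_s\ge\gamma .
$$
The case $s=1$ tests acyclicity. We also call an order $\pi$ of the variables *$\gamma$-accurate* if $\|W_{F(\pi,\pi)}\|<\gamma$.

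## 3 Necessary sample costs

In this section $K_0,\nu_0,\gamma_0,p_0,c$ are suitable positive universal constants. We assume $K\ge K_0$, $\lambda\ge4$, $\nu\le\nu_0$, $0<\gamma\le\gamma_0$ and $p\ge p_0$. The positive constants $c_a,p_a$ depend only on $a\in(0,1/2]$.

**Theorem 3.1 (Lower bound for detection).** Let $1\le s\le cp/\log p$. Suppose that either

(a) $\displaystyle n\le \frac{c\,p\min\{d,\sqrt p\}}{\gamma^2(\log p)^{3/2}}$, or

(b) $d\le p^{1/2-a}$, $p\ge p_a$ and $\displaystyle n\le \frac{c_a\,pd\log p}{\gamma^2}$.

Then every test satisfies, with both suprema taken over $\mathcal M_{p,d}$,
$$
\sup_{\text{acyclic}}\Pr(\text{reject})+\sup_{\operatorname{fb}_s\ge\gamma}\Pr(\text{accept})\ge0.9 .
$$

The construction uses known layers $V_0,\dots,V_m$. Each interior node has a hidden sign, which splits its layer into $V_\ell^+$ and $V_\ell^-$. All of $V_0$ has sign $+1$, and all of $V_m$ has a hidden sign $b$. Weak random edges ($\to$) join nodes of equal sign in consecutive layers. A known strong matching ($\Rightarrow$) returns from $V_m$ to $V_0$. The two cases are
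$$
\begin{aligned}
b=+1:&\quad V_0\to V_1^+\to\cdots\to V_{m-1}^+\to V_m\Rightarrow V_0,\\
b=-1:&\quad V_1^-\to\cdots\to V_{m-1}^-\to V_m\Rightarrow V_0\to V_1^+\to\cdots\to V_{m-1}^+ .
\end{aligned}
$$
The first graph has a loop that survives the deletion of many edges. The second is acyclic. To tell them apart, a test must follow the signs through every layer. Below the stated sample size, information about the signs decays geometrically from one layer to the next.

**Theorem 3.2 (Lower bounds for ordering and estimation).** No procedure achieves either of the following with probability at least $3/4$ on every acyclic model in $\mathcal M_{p,d}$.

(i) Return a $\gamma$-accurate order, when $d\ge\sqrt p$ and $n\le cp^{3/2}/\gamma^2$, or when condition (b) holds.

(ii) Estimate $W$ to Frobenius error $\gamma$, when $n\le cpd/\gamma^2$.

The hard instances have $\|B\|_{\rm op}\le1/2$ and one known noise law. In particular, they are stable and satisfy the principal invertibility condition of Oh et al. (2026).

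## 4 Population principles for measuring feedback

From now on, except in Appendix B, constants depend only on $(K,\lambda,\nu)$. Our procedures may use these three numbers.

### 4.1 Certifying a single equation

Let $\varphi$ and $\varphi_k$ be the characteristic functions of $X$ and $\xi_k$, and put $h_k=(\log\varphi_k)''+1$. If $\|M^\top w\|\le1$, then $|\varphi(w)-1|\le1/2$, and independence gives
$$
H(w):=\nabla^2\log\varphi(w)+\Sigma=M\operatorname{diag}\big(h_k((M^\top w)_k)\big)M^\top. \tag{1}
$$
A *probe* is a pair $\alpha=(t,z)$ with $0\le t\le1/(2\lambda)$ and $z\in\{1,\mathrm i\}$. For $\|w\|\le2\sqrt\lambda$, set $H_\alpha(w)=\operatorname{Re}(zH(tw))$. Likewise set $h_{\alpha,k}(u)=\operatorname{Re}(zh_k(tu))$.

**Lemma 4.1 (Finite dictionaries).** Each $h_k$ is $C$-Lipschitz on $[-1,1]$ and vanishes at zero. There are $\kappa>0$, a finite set $\mathcal A$ of probes, and a finite set $\Psi$ of functions $\sin(t\,\cdot),\cos(t\,\cdot)$ with $0\le t\le1$, all depending only on $(K,\lambda,\nu)$, such that
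$$
\max_{\alpha\in\mathcal A}|h_{\alpha,k}(u)|\ge\kappa,\qquad
\max_{\psi\in\Psi}\big|\mathbb E[\xi_k\psi(\xi_k)-\psi'(\xi_k)]\big|\ge\kappa
$$
for every $k$ and every $u$ with $\lambda^{-1/2}\le|u|\le\lambda^{1/2}$.

At a true row, (1) gives $H_\alpha(w_k)=h_{\alpha,k}(1)\,\Sigma w_kw_k^\top\Sigma$. The next result is a stable converse.

**Proposition 4.2 (Rank-one certificate).** Suppose $1/2\le w^\top\Sigma w\le2$ and $|w^\top H_\alpha(w)w|\ge\kappa/4$. Then there is a $k$ such that, for every $|\beta|\ge\kappa/2$ and every $J$ containing the supports of $w$ and $w_k$,
$$
\min_\pm\|w\pm w_k\|\le C\big\|(H_\alpha(w)-\beta\Sigma ww^\top\Sigma)_{J,J}\big\|_{\rm op}+C|w^\top\Sigma w-1| .
$$

### 4.2 A regression that squares the initial error

**Proposition 4.3.** Let $r\le1$. Suppose $\|w-w_k\|\le Cr$, and let $g$ satisfy $|g'|,|g''|\le C$ and $|\mathbb Eg'(\xi_k)|\le Cr$. Then there is a scalar $\Gamma_k=\mathbb E[\xi_kg(\xi_k)]+O(r)$ with
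$$
\big\|\Sigma^{-1}\mathbb E[Xg(w^\top X)]-\Gamma_kw_k\big\|=O(r^2).
$$

Rescaling a row does not change its zeros, so the factor $\Gamma_k$ is harmless. With $r=\sqrt{p/n}$, the remaining bias of all $p$ rows has Frobenius norm $O(p^{3/2}/n)$. It is small at the sample size we aim for.

## 5 Finite-sample detection and optimality

### 5.1 Scores

Split the data into four equal folds. Since only constants are affected, we write $n$ for the fold size. Put $r_j=\sqrt{j\log(ep/j)/n}$.

On the first fold, let $\widehat{\mathbb E}$ denote the sample mean and let $\widehat\Sigma=\widehat{\mathbb E}XX^\top$. Define $\widehat H_\alpha$ from $\widehat\Sigma$ and the empirical characteristic function.

A vector $w$ supported in $S$ with $w^\top\widehat\Sigma w=1$ is *$S$-certified* if some $\alpha\in\mathcal A$ has the following property. The number $\beta=w^\top\widehat H_\alpha(w)w$ satisfies $|\beta|\ge\kappa/2$, and
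$$
\big\|(\widehat H_\alpha(w)-\beta\widehat\Sigma ww^\top\widehat\Sigma)_{J,J}\big\|_{\rm op}\le C_1r_{|J|}\quad\text{for all }J\supseteq S. \tag{2}
$$
Here $C_1$, and $C_*$ below, are sufficiently large constants.

**Algorithm 1 (Backward-weight scores).**

1. Group certified vectors $w,w'$ together when $|w^\top\widehat\Sigma w'|>1/2$. From each group choose a vector with the smallest certifying set $S$. These vectors are the rows $\widetilde w_k$ of a pilot estimate $\widetilde W$.
2. If $n<C_*p^{3/2}/\gamma^2$, return the scores $\widehat\phi(F)=\|\widetilde W_F\|$.
3. Otherwise put $U_k=\widetilde w_k^\top X$. On the first fold, choose $\psi_k\in\Psi$ to maximize the absolute value of $\widetilde c_k=\widehat{\mathbb E}[U_k\psi_k(U_k)-\psi_k'(U_k)]$. Set
$$
g_k(u)=\big\{\psi_k(u)-\widehat{\mathbb E}\psi_k(U_k)-u\,\widehat{\mathbb E}\psi_k'(U_k)\big\}/\widetilde c_k .
$$
4. Regress each $g_k(U_k)$ on $X$ by least squares without intercept, separately on the second and third folds. Stack the coefficient vectors as the rows of $\widehat W$ and $\widehat W'$.
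5. Return $\widehat\phi(F)=\big(\sum_{(k,j)\in F}\widehat W_{kj}\widehat W'_{kj}\big)_+^{1/2}$.

Let $\widehat{\operatorname{fb}}_s$ be the minimum score over $s$-layouts. The algorithm does not use $d$. The fourth fold is needed only for Theorem 5.2.

### 5.2 Main detection guarantee

**Theorem 5.1 (Achievability).** Let $0<\gamma\le\lambda^{-1/2}$ and $n\ge C_*L/\gamma^2$. For every model in $\mathcal M_{p,d}$, the following holds with probability at least $0.9$. After one relabeling of the rows,
$$
\big|\widehat\phi(F)-\|W_F\|\big|\le\frac\gamma5\,(1+\|W_F\|) \tag{3}
$$
for the backward set $F$ of every layout. On this event:

(i) $|\widehat{\operatorname{fb}}_s-\operatorname{fb}_s|\le\frac\gamma5(1+\operatorname{fb}_s)$ for all $s$.

(ii) For all $s$, the test that rejects when $\widehat{\operatorname{fb}}_s>\gamma/2$ is correct under both hypotheses.

(iii) If the model is acyclic, a minimizing $1$-layout gives a $\gamma$-accurate order.

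The squared error of either estimate of $W$ is of order $p^2/n$. Multiplying two independent estimates centers this error, and a fixed layout is left with noise of order $p/n$. The proof shows that optimizing over all layouts costs only a further factor $\sqrt p$.

Algorithm 1 uses exhaustive search, both for the pilot and for the best layout. Both searches can be avoided.

**Theorem 5.2 (Polynomial-time test).** Let $0<\gamma\le\lambda^{-1/2}$ and $n\ge Cp^{3/2}(\log p)^3/\gamma^2$. There is a test with running time polynomial in $n$ and $p$ that has the following guarantee on $\mathcal M_{p,p}$, with probability at least $0.9$. If the model is acyclic, it accepts and returns a $\gamma$-accurate order. If $\operatorname{fb}_1\ge\gamma$, it rejects.

Auddy and Yuan (2023) give low-degree evidence that efficient general-purpose ICA needs about $p^2$ samples. Our test can use fewer because it has to find the rows of $W$ only under the null. Under the alternative, either the search fails and the test rejects, or the certificate guarantees that the rows it found are accurate.

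### 5.3 Optimality

**Corollary 5.3.** Fix $(K,\lambda,\nu)$ as in Section 3 and fix $a>0$. Let $p$ be sufficiently large, $\gamma$ sufficiently small and $s\le cp/\log p$. At success probability $0.9$, the minimax sample complexities over $\mathcal M_{p,d}$, multiplied by $\gamma^2$, have the following orders.

| Task | $d\le p^{1/2-a}$ | $\sqrt p\le d\le p$ |
|---|---|---|
| Detect feedback | $pd\log p$ | between $(p/\log p)^{3/2}$ and $p^{3/2}$ |
| Order an acyclic model | $pd\log p$ | $p^{3/2}$ |
| Estimate $W$ | $pd\log p$ | between $pd$ and $pd\log(ep/d)$ |

## 6 Discussion

For sparse graphs, checking acyclicity is no cheaper than fitting the whole model. For unrestricted graphs it is cheaper by a factor of at least order $\sqrt p$, and an accurate order is available long before accurate coefficients are. In both regimes, feedback that involves nearly linearly many variables can be as hard to detect as any other.

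Three limitations remain. The detection bounds differ by $(\log p)^{3/2}$ for $d\ge\sqrt p$, and by logarithmic factors just below this range. The polynomial-time test attains the dense rate but does not exploit sparsity. Finally, the dependence of the constants on $\nu$ comes from a compactness argument and is not explicit.

## A Related work: targets and techniques

**Exact recovery.** Oh et al. (2026) and Madaleno et al. (2026) recover the SCCs and all edges between them. Their sample bounds depend on separation margins and on the smallest edge weight, respectively. Our target is coarser and our separation condition is a single aggregate one. We borrow the noise law of the lower bounds of Oh et al.

**Model checking.** Schkoda and Drton (2025) test the fit of linear non-Gaussian models. Wang et al. (2023) construct confidence sets of causal orders, and an empty set rejects their model class. Neither work determines a minimax separation rate against feedback. Acyclicity testing has also been studied with noiseless queries to a graph (Bender and Ron, 2002; Czumaj et al., 2026), where layered constructions likewise give lower bounds.

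**Techniques.** Identity (1) underlies the ICA methods of Yeredor (2000) and Goyal et al. (2014). Proposition 4.3 is a form of the quadratic convergence of FastICA (Hyvärinen, 1999). Products of independent estimates are standard for quadratic functionals, and a transition at sparsity $\sqrt p$ is known for a single vector (Collier et al., 2017). Our dyadic treatment of orders follows de la Vega's (1983) analysis of random tournaments. Lemma B.2 is the information-percolation argument of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Standard sub-Gaussian, Bernstein, net and random matrix bounds are taken from Vershynin (2018).

## B Lower-bound proofs

Every noise has the law of $N(0,1/2)+\zeta/\sqrt2$, where $\zeta$ is an independent uniform sign. This law fixes $K_0$ and $\nu_0$. It has variance one, so $W=I-B$. Terms $o(1)$ vanish as $p\to\infty$, uniformly in the other parameters for fixed $a$.

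### B.1 Two comparisons of experiments

Let $V_0,\dots,V_m$ be known disjoint sets of nodes, and put $\mathcal P=\bigcup_{\ell=1}^mV_\ell\times V_{\ell-1}$.

**Lemma B.1 (Reduction to independent entries).** There is a universal $C_0$ with the following property. Let $n\ge p$, and let $D$ be supported on $\mathcal P$ with $\|D\|_{\rm op}\le1/8$. Suppose we observe
$$
Y_{ij}=\sqrt{C_0n}\,D_{ij}+G_{ij},\qquad(i,j)\in\mathcal P,
$$
with independent standard normal $G_{ij}$. A randomized map that does not depend on $D$ turns $Y$ into a data set within total variation $2e^{-n}$ of $n$ independent copies of $X^\circ=(I-D)^{-1}\varepsilon$.

*Proof.* Draw pure noise for the nodes outside $V_1\cup\dots\cup V_m$, and then generate the layers in order. Let $A$ be the $n\times|V_{\ell-1}|$ data matrix of the previous layer. Abort if $\|A\|_{\rm op}^2>C_0n/2$. Otherwise give node $i\in V_\ell$ the data vector
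$$
\frac{AY_i}{\sqrt{C_0n}}+u_i+\frac{\zeta_i}{\sqrt2},\qquad u_i\sim N\Big(0,\frac I2-\frac{AA^\top}{C_0n}\Big).
$$
Here $Y_i=(Y_{ij})_{j\in V_{\ell-1}}$, the vector $\zeta_i$ consists of uniform signs, and all new draws are independent.

Given the earlier layers, this vector equals $AD_i$ plus noise of the required law, independently over $i$. The simulation can therefore be coupled with the true data until it aborts.

The true data matrix has operator norm at most $8/7$ times that of the $n\times p$ noise matrix. Since $n\ge p$, the latter is at most $C\sqrt n$ with probability at least $1-2e^{-n}$. Choose $C_0$ accordingly. ∎

**Lemma B.2 (Comparison with erasures).** Let $b$ and the bits $(S_e)$ be finitely many discrete random variables. Given them, let the $Y_e\sim P_{S_e}$ be independent, where $P_0,P_1$ are finite Gaussian mixtures with $\chi^2(P_1\|P_0)\le\eta\le1$. Independently for each $e$, let $\widetilde Y_e$ reveal $S_e$ with probability $\eta$ and be blank otherwise. Then the mutual informations satisfy $I(b;Y)\le I(b;\widetilde Y)$.

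*Proof.* Let $f_x$ be the density of $(1-x)P_0+xP_1$. Let $\mathsf h(f_x)$ be its differential entropy, and let $\mathsf h_2$ be the binary entropy. Since $f_x\ge(1-x)f_0$,
$$
\frac{d^2}{dx^2}\{\eta\,\mathsf h_2(x)-\mathsf h(f_x)\}=-\frac{\eta}{x(1-x)}+\int\frac{(f_1-f_0)^2}{f_x}\le0 .
$$
Jensen's inequality at $x=\Pr(S_e=1\mid b)$ gives $I(b;Y_e)\le\eta I(b;S_e)=I(b;\widetilde Y_e)$, for any joint law of $(b,S_e)$. The inequality therefore also holds conditionally on all the other observations. By the chain rule, replacing one $Y_e$ by $\widetilde Y_e$ cannot decrease the information about $b$. Replace them one at a time. ∎

### B.2 The common construction

Let $k_0=10^4$. Given $1\le m\le\lceil\log p\rceil$ and $d_*\in[k_0,k_0d]$, define
$$
N=\Big\lfloor\frac{p}{3k_0(m+1)}\Big\rfloor,\qquad q=\frac{d_*}N,\qquad\theta^2=\frac{800\gamma^2}{d_*N}.
$$
Each layer has $N$ nodes, and all other nodes are isolated. For $(i,j)\in\mathcal P$, let $\omega_{ij}$ be independent, equal to $+1$ and $-1$ with probability $q/2$ each and zero otherwise. Set
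$$
D_{ij}=\theta\,\omega_{ij}S_{ij},
$$
where the bits $S_{ij}$ are independent of $\omega$ and are specified in each proof below.

Let $\Lambda$ put weight $1/4$ on each edge of a fixed perfect matching directed from $V_m$ to $V_0$. Then $X=(I-\Lambda)^{-1}X^\circ$ satisfies $(I-D)(I-\Lambda)X=\varepsilon$. Its coefficient matrix is
$$
B=D+\Lambda-D\Lambda. \tag{4}
$$
The three terms are supported on the disjoint sets $\mathcal P$, $V_0\times V_m$ and $V_1\times V_m$. Since $X$ is a known function of $X^\circ$, Lemma B.1 simulates $X$ even when $B$ is cyclic.

With probability $1-o(1)$, every block $V_\ell\times V_{\ell-1}$ has the following two properties.

- **(G1)** It contains at most $2d_*N$ nonzero $\omega_{ij}$.
- **(G2)** Every subrectangle with both sides at least $N/20$ contains at least $d_*N/800$ nonzero $\omega_{ij}$.

Indeed, Chernoff's inequality bounds the failure probabilities by $me^{-d_*N/3}$ and $m4^Ne^{-d_*N/3200}$.

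Different blocks of $D$ occupy disjoint rows and disjoint columns. Thus (G1) gives $\|D\|_{\rm op}\le40\gamma\le1/8$, and hence $\|B\|_{\rm op}\le1/2$. The eigenvalues of $\Sigma$ then lie in $[4/9,4]$. The number of edges is at most $2d_*N(m+1)+N\le pd$. The diagonal of $B$ will be zero in both applications, so the model belongs to $\mathcal M_{p,d}$.

Put $\mu^2=C_0n\theta^2=800C_0n\gamma^2/(d_*N)$. After averaging over $\omega$, the entry $Y_{ij}$ has law $P_{S_{ij}}$, where
$$
P_0=N(0,1),\qquad P_1=(1-q)N(0,1)+\tfrac q2N(\mu,1)+\tfrac q2N(-\mu,1).
$$
A direct calculation gives $\chi^2(P_1\|P_0)=q^2(\cosh\mu^2-1)\le\eta:=q^2e^{\mu^2}$. We use two choices of parameters.

- **Choice A.** Take $d_*=\min\{k_0d,\sqrt N/8\}$ and $\mu^2\le1$. Then $2N\eta\le e/32<e^{-2}$.
- **Choice B.** For $d\le p^{1/2-a}$ and $m\le\lceil4/a\rceil$, take $d_*=k_0d$ and $\mu^2\le a\log p$. Then $2N\eta\le p^{-a/2}\le e/32$ for large $p$.

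Extra observations can be discarded, so we take $n$ to be the largest integer allowed by the bound on $\mu^2$. In each application below, this $n$ is at least $p$ when $p$ is large.

### B.3 Proof of Theorem 3.1

For (b), use Choice B with $m=\lceil4/a\rceil$. For (a), we may assume $d>p^{1/4}$, since otherwise (b) with $a=1/4$ is stronger. Then use Choice A with $m=\lceil\log p\rceil$. These choices cover the stated sample sizes. In both, $(2N\eta)^m\le p^{-2}$ and $s\le N/24$.

Let $b$ be a uniform sign. Give the nodes of $V_0$ the label $+1$, those of $V_m$ the label $b$, and all other layer nodes independent uniform labels. Let $S_{ij}=1$ when $i$ and $j$ have equal labels. With probability $1-o(1)$, every interior layer has at least $N/3$ positive labels. Since $m\ge2$, the diagonal of $B$ is zero.

*The model is acyclic when $b=-1$.* Order the nodes as
$$
V_1^-,\dots,V_{m-1}^-,\ V_m,\ V_0,\ V_1^+,\dots,V_{m-1}^+ .
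$$
The edges of $D$ and $\Lambda$ point forward. Those of $D\Lambda$ go from $V_m$ to $V_1^+$, so they also point forward.

*The model has $\operatorname{fb}_s\ge\gamma$ when $b=+1$ and the events above hold.* Suppose an $s$-layout has $\|W_F\|<\gamma$. Lemma 2.3 gives $\sigma=\pi$. Let $t_\ell$ be the lower median of $\pi$ on $V_\ell^+$, where $V_0^+=V_0$ and $V_m^+=V_m$.

No matching edge is backward, because its weight exceeds $\gamma$. Thus $t_m\le t_0$, and so $t_\ell\le t_{\ell-1}$ for some $\ell\ge1$. Consider
$$
A=\{j\in V_{\ell-1}^+:\pi(j)>t_{\ell-1}\},\qquad A'=\{i\in V_\ell^+:\pi(i)\le t_\ell\}.
$$
These sets have sizes at least $N/6-s\ge N/8$ and $N/6$, respectively. Every pair in $A'\times A$ is backward and has $S_{ij}=1$. By (G2), $\|W_F\|^2\ge\theta^2d_*N/800=\gamma^2$, a contradiction.

*The data carry little information about $b$.* Apply Lemma B.2, and regard the revealed pairs as the edges of an undirected graph. This graph is independent of the labels.

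Suppose it has no path from $V_0$ to $V_m$. Flip the labels of $V_m$ and of every node connected to $V_m$. This preserves the prior and all revealed bits, and it changes $b$. The revealed bits then carry no information about $b$.

A path from $V_0$ to $V_m$ has length at least $m$, and each node has at most $2N$ possible neighbors. Counting self-avoiding paths gives
$$
I(b;Y)\le N\sum_{l\ge m}(2N\eta)^l\le2N(2N\eta)^m\le2/p .
$$
By Pinsker's inequality, the laws of $Y$ given $b=+1$ and $b=-1$ are within total variation $2/\sqrt p$.

Compose any test with the simulation of Lemma B.1. Its two average error probabilities sum to at least $1-2/\sqrt p$. The exceptional events and the simulation error contribute $o(1)$, which proves the theorem. ∎

### B.4 Proof of Theorem 3.2

(i) Take $m=1$, with Choice A when $d\ge\sqrt p$ and Choice B under condition (b). Write $i'\in V_1$ for the partner of $i\in V_0$. Draw independent uniform signs $x_i$, and let $S_{i'j}=1$ exactly when $x_i=-1$ and $x_j=+1$. Give $i'$ the sign of $i$. Then (4) has zero diagonal, and all edges respect the order $V_1^+,V_0^+,V_1^-,V_0^-$.

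Given an order $\pi$, guess the sign $+1$ for the first $\lfloor N/2\rfloor$ nodes of $V_0$ and $-1$ for the others. Let $A$ and $A'$ be the wrongly guessed nodes with true signs $+1$ and $-1$, respectively.

If $\pi$ is $\gamma$-accurate, no matching edge is backward. Hence $\pi(i')<\pi(i)<\pi(j)$ for all $i\in A'$ and $j\in A$. By (G2), $\min\{|A|,|A'|\}<N/20$. Also $|A|-|A'|=\#\{i:x_i=+1\}-\lfloor N/2\rfloor$, which has absolute value at most $N/20$ with probability $1-o(1)$. An accurate order thus gives at most $0.15N$ wrong signs.

On the other hand, flipping one sign changes the laws of at most $N$ entries of $Y$. Squared Hellinger distance is subadditive over products and is at most the $\chi^2$ divergence. The resulting total variation distance is therefore at most $\sqrt{N\eta}<0.21$. Every guess based on $Y$ makes at least $0.39N$ errors in expectation.

If $P$ is the average probability of returning an accurate order, then $0.39\le0.15P+(1-P)+o(1)$. Hence $P<3/4$.

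(ii) Fix $E=\lfloor pd/9\rfloor$ edges from one layer of size $\lfloor p/2\rfloor$ to another. Give them independent uniform weights $\pm\theta$ with $E\theta^2=100\gamma^2$, and let $B=D$ be the resulting matrix. These models are acyclic and lie in $\mathcal M_{p,d}$.

Take the largest $n$ with $C_0n\theta^2\le0.1$. It has order $pd/\gamma^2$, and it is at least $p$ when $\gamma_0$ is small. In the experiment of Lemma B.1, each sign is guessed wrongly with probability at least $\Phi(-\sqrt{0.1})>0.37$.

Since $W$ is close to $I$, an estimate with error at most $\gamma$ determines its own row alignment. It then has at most $\gamma^2/\theta^2=E/100$ wrong signs. Its average success probability satisfies $0.37\le0.01P+(1-P)+o(1)$, so $P<3/4$. ∎

## C Population proof details

*Proof of Lemma 2.3.* Under the hypothesis, no diagonal entry is backward, so $\sigma(k)\ge\pi(k)$ for all $k$. The level sizes agree, so $\sum_k\sigma(k)=\sum_k\pi(k)$. Hence $\sigma=\pi$.

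If $\operatorname{fb}_s=0$, it follows that levels never decrease along an edge. Each SCC therefore lies within one level. Conversely, if all SCCs have size at most $s$, a topological order of them is an $s$-layout with $W_F=0$. ∎

We will also use that, in an acyclic model,
$$
W_{kk}^{-1}=M_{kk}=\operatorname{sd}(\varepsilon_k)\in[\lambda^{-1/2},\lambda^{1/2}]. \tag{5}
$$
The upper bound holds because $M_{kk}^2\le\Sigma_{kk}$. The lower bound holds because $\varepsilon_k$ is a linear form in $X$ with one coefficient equal to one.

*Proof of Lemma 4.1.* On $[-1,1]$ we have $|\varphi_k-1|\le1/2$, and the first three derivatives of $\varphi_k$ are bounded. This gives the Lipschitz bound. Standardization gives $h_k(0)=0$.

Put $t_1=\lambda^{-3/2}/2$. We claim that
$$
\sup_{0\le t\le t_1}|h_k(t)|\qquad\text{and}\qquad\sup_{0\le t\le t_1}|\varphi_k'(t)+t\varphi_k(t)|
$$
are bounded away from zero over all admissible noise laws. Otherwise, take a sequence of laws along which one of them tends to zero. By the sub-Gaussian bound, a subsequence converges weakly, and its characteristic functions converge together with their derivatives. The limit solves the corresponding differential equation, so its characteristic function equals $e^{-t^2/2}$ on $[0,t_1]$. That function is entire, so the limit law is standard normal. Since $\Phi$ is continuous, the distribution functions converge uniformly. This contradicts Assumption 2.2.

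For $u\in[\lambda^{-1/2},\lambda^{1/2}]$, the values $tu$ with $0\le t\le1/(2\lambda)$ cover $[0,t_1]$. Negative $u$ are handled by $h_k(-t)=\overline{h_k(t)}$. Also
$$
\mathbb E[(\xi_k-\mathrm it)e^{\mathrm it\xi_k}]=-\mathrm i\{\varphi_k'(t)+t\varphi_k(t)\}.
$$
Both functions are uniformly Lipschitz in $t$. Taking fine grids, and real and imaginary parts, proves the lemma. ∎

*Proof of Proposition 4.2.* Let $x=M^\top w$, so that $\|x\|^2=w^\top\Sigma w$. By (1),
$$
\kappa/4\le\Big|\sum_lx_l^2h_{\alpha,l}(x_l)\Big|\le C\max_l|x_l| .
$$
Choose $k$ with $|x_k|\ge c$. Set $v=w-x_kw_k$, which is supported in $J$, and $y=M^\top v=x-x_ke_k$. Then
$$
w_k^\top H_\alpha(w)v=0,\qquad w_k^\top\Sigma w=x_k,\qquad w^\top\Sigma v=\|y\|^2 .
$$
Let $\delta$ be the operator norm in the statement. Evaluating its bilinear form at $(w_k,v)$ gives
$$
|\beta||x_k|\|y\|^2\le\delta\|w_k\|\|v\|\le\lambda\delta\|y\|.
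$$
Hence $\|y\|\le C\delta$. Finally, $\big||x_k|-1\big|\le|w^\top\Sigma w-1|+\|y\|^2$ and $\|y\|\le\sqrt2$. Multiplying $x-\operatorname{sign}(x_k)e_k$ by $W^\top$ proves the claim. ∎

*Proof of Proposition 4.3.* Write $M^\top w=e_k+v$, with $\|v\|=O(r)$. Taylor's theorem gives
$$
g(w^\top X)=g(\xi_k)+g'(\xi_k)\,v^\top\xi+T,\qquad\|T\|_{L^2}\le C\|v^\top\xi\|_{L^4}^2=O(r^2).
$$
Let $u=\mathbb E[\xi g(w^\top X)]$. For $j\ne k$, independence yields $u_j=v_j\mathbb Eg'(\xi_k)+\mathbb E[\xi_jT]$. By Bessel's inequality, these coordinates have total norm $O(r^2)$. Also $\Gamma_k:=u_k=\mathbb E[\xi_kg(\xi_k)]+O(r)$. The regression coefficient in the statement is $W^\top u$. ∎

## D Finite-sample proof details

Write $r=r_p=\sqrt{p/n}$ and $\tau^2=p^{3/2}/n$. Since $L\ge p$, we may take $r$ to be smaller than any required constant. The proofs intersect a fixed number of events. We say that an event holds *with high probability* if its failure probability can be made smaller than any fixed number by enlarging constants.

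### D.1 The pilot estimate

**Lemma D.1 (Uniform approximation).** With high probability, the following holds for all nonempty $J$, all $w$ supported in $J$ with $\|w\|\le2\sqrt\lambda$, all $\alpha\in\mathcal A$ and all $\psi\in\Psi$. The norms
$$
\|(\widehat\Sigma-\Sigma)_{J,J}\|_{\rm op},\qquad\|(\widehat H_\alpha(w)-H_\alpha(w))_{J,J}\|_{\rm op},
$$
and the errors in the sample means of $\psi(w^\top X)$, $\psi'(w^\top X)$ and $w^\top X\,\psi(w^\top X)$, are at most $Cr_{|J|}$.

*Proof.* Fix $J$ of size $j$ and unit vectors $u,v$ supported in $J$. Let $\Pi$ be one of $1$, $u^\top X$ and $(u^\top X)(v^\top X)$. Let $f$ be $1$-Lipschitz and bounded by one, and put
$$
T=\sup_w\big|(\widehat{\mathbb E}-\mathbb E)\,\Pi f(w^\top X)\big| .
$$
Separate the term $f(0)\Pi$, symmetrize with signs $\zeta_t$, and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). This gives
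$$
\mathbb ET\le\frac C{\sqrt n}+\frac Cn\,\mathbb E\Big\|\sum_{t=1}^n\zeta_t\Pi^{(t)}X_J^{(t)}\Big\|\le C\sqrt{j/n}.
$$
The $t$th Doob martingale difference of $T$ is bounded by $(|\Pi^{(t)}|+3\mathbb E|\Pi|)/n$. The variable $\Pi^{(t)}$ is sub-exponential and independent of the past. Bernstein's inequality therefore gives $T\le\mathbb ET+C(\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$.

Take $x=Cj\log(ep/j)$. Apply a union bound over $j$, over $J$, over $1/4$-nets of size $9^j$ for $u$ and $v$, and over the finitely many required $f$. The nets control the linear and bilinear forms up to a factor two.

This bounds the listed sample means and $\widehat\Sigma_{J,J}$. It also bounds the errors in the empirical characteristic function and its first two derivatives on $J$. Since $|\varphi(tw)|\ge1/2$ and its first two derivatives have bounded norms, the bound for $\widehat H_\alpha$ follows. ∎

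**Lemma D.2 (Pilot accuracy).** Fix a sufficiently large $C_2$, and then a sufficiently large $C_1$. On the event of Lemma D.1:

(i) Suppose $w$ and $w_k$ are supported in $S$, $w^\top\widehat\Sigma w=1$ and $\min_\pm\|w\pm w_k\|\le C_2r_{|S|}$. Then $w$ is $S$-certified.

(ii) Every $S$-certified $w$ satisfies $\min_\pm\|w\pm w_k\|\le Cr_{|S\cup\operatorname{supp}w_k|}$ for some $k$.

(iii) Step 1 of Algorithm 1 returns $p$ rows. Up to their order and signs,
$$
\max_k\|\widetilde w_k-w_k\|\le Cr,\qquad\|\widetilde W-W\|^2\le Cpd\log(ep/d)/n .
$$

*Proof.* (i) Choose a probe with $|h_{\alpha,k}(\pm1)|\ge\kappa$. By (1), $H_\alpha$ is Lipschitz in operator norm, and it has the exact rank-one form at $\pm w_k$. Lemma D.1 then gives $\beta=h_{\alpha,k}(\pm1)+O(r_{|S|})$, and it gives (2).

(ii) Lemma D.1 gives $w^\top\Sigma w=1+O(r_{|S|})$, $|w^\top H_\alpha(w)w|\ge\kappa/4$ and $|\beta|\le C$. Take $k$ from Proposition 4.2, and use (2) with $J=S\cup\operatorname{supp}w_k$. Replacing the sample quantities in (2) by their population values costs $O(r_{|J|})$.

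(iii) The rows of $W$ are orthonormal for the inner product defined by $\Sigma$. By (ii), two certified vectors are grouped together exactly when they approximate the same row up to sign.

Let $j_k=|\operatorname{supp}w_k|$. By (i), the $k$th group contains $w_k/(w_k^\top\widehat\Sigma w_k)^{1/2}$, with a certifying set of size $j_k$. The chosen vector thus has error at most $Cr_{\min\{2j_k,p\}}\le\sqrt2\,Cr_{j_k}$. The function $j\log(ep/j)$ is concave and increasing on $[1,p]$, and the mean of the $j_k$ is at most $\min\{d+1,p\}$. Summing the squared errors proves the last bound. ∎

### D.2 Expansion of the refined estimate

Assume now that $n\ge Cp^{3/2}$. Condition on a first fold for which Lemma D.1 holds and the pilot rows have error $O(r)$. Relabel the sources and change their signs so that $\widetilde w_k$ approximates $w_k$.

**Lemma D.3.** We can write $\widehat W=U+Z+R$, where $U=\operatorname{diag}(\Gamma_k)W$ depends only on the first fold and $\Gamma_k=1+O(r)$. With high probability, $\|R\|\le C\tau^2$. Moreover, $\mathbb EZ_{kj}^4\le C/n^2$, and for every fixed matrix $A$ and $0<x\le n$,
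$$
\Pr\big(|\langle A,Z\rangle|>C\|A\|\sqrt{x/n}\big)\le2e^{-x}. \tag{6}
$$

*Proof.* Lemmas 4.1 and D.1 give $|\widetilde c_k|\ge\kappa/2$. They also give $|g_k'|,|g_k''|\le C$ and
$$
\mathbb Eg_k(\xi_k)=O(r),\qquad\mathbb Eg_k'(\xi_k)=O(r),\qquad c_k:=\mathbb E[\xi_kg_k(\xi_k)]=1+O(r).
$$
Decompose the response as
$$
g_k(\widetilde w_k^\top X)=c_k\xi_k+\rho_k+\Delta_k,\qquad\rho_k=g_k(\xi_k)-\mathbb Eg_k(\xi_k)-c_k\xi_k .
$$
The variable $\rho_k$ is a centered sub-Gaussian function of $\xi_k$, and $\mathbb E[\xi\rho_k]=0$. The last term has $\|\Delta_k\|_{L^4}\le Cr$. Hence $\delta_k=\mathbb E[\xi\Delta_k]$ has norm $O(r)$. By Proposition 4.3, $c_ke_k+\delta_k$ is within $Cr^2$ of $\Gamma_ke_k$.

Let $\widehat{\mathbb E}$ now denote the mean over the second fold, and put $\widehat S=\widehat{\mathbb E}\xi\xi^\top$. The fitted coefficient vector is $W^\top\widehat u_k$, where
$$
\widehat u_k=c_ke_k+\delta_k+\widehat{\mathbb E}[\xi\rho_k]+(\widehat S^{-1}-I)\big(\widehat{\mathbb E}[\xi\rho_k]+\delta_k\big)+\widehat S^{-1}(\widehat{\mathbb E}-\mathbb E)[\xi\Delta_k].
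$$
Set $Z=\widehat{\mathbb E}[\rho\xi^\top]W$, which defines $R$. With high probability, $\|\widehat S^{-1}-I\|_{\rm op}\le Cr$. Summing coordinate variances gives
$$
\mathbb E\|\widehat{\mathbb E}[\xi\rho_k]\|^2\le Cr^2,\qquad\mathbb E\|(\widehat{\mathbb E}-\mathbb E)[\xi\Delta_k]\|^2\le Cr^4 .
$$
Sum over $k$ and apply Markov's inequality. This yields $\|R\|\le C\sqrt p\,r^2=C\tau^2$ with high probability.

Finally, $\langle A,Z\rangle$ is the sample mean of the centered variable $\rho^\top A'\xi$, where $A'=AW^\top$. We claim that its $L^q$ norm is at most $Cq\|A'\|$ for $q\ge2$. The diagonal part satisfies this bound as a sum of independent centered sub-exponential variables. The off-diagonal part equals
$$
4\,\mathbb E_I\big[\rho_I^\top A'_{I,I^c}\,\xi_{I^c}\big]
$$
for a uniformly random subset $I$. For fixed $I$, the vectors $\rho_I$ and $\xi_{I^c}$ are independent. Conditioning on $\xi_{I^c}$ bounds the $L^q$ norm by $C\sqrt q$ times that of $\|A'_{I,I^c}\xi_{I^c}\|$. The latter is at most $C\sqrt q\,\|A'\|$ by Minkowski's inequality.

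Bernstein's inequality now gives (6). Taking $A=e_ke_j^\top$ and expanding the fourth power of the sample mean gives the moment bound. ∎

### D.3 Proof of Theorem 5.1

If Algorithm 1 stops at Step 2, then $L=pd\log(ep/d)$, and (3) follows from Lemma D.2(iii).

Otherwise, write $\widehat W=U+Z+R$ and $\widehat W'=U+Z'+R'$. The pairs $(Z,R)$ and $(Z',R')$ are independent given the first fold. Expanding the product gives
$$
\langle\widehat W_F,\widehat W'\rangle=\langle(U+R)_F,U+R'\rangle+\langle(U+R)_F,Z'\rangle+\langle(U+R')_F,Z\rangle+\langle Z_F,Z'\rangle. \tag{7}
$$
The first term is $\|U_F\|^2+O(\tau^2\|U_F\|+\tau^4)$.

There are at most $p^{2p}$ layouts. Apply (6) conditionally on the other fold, with $x=Cp\log p\le n$. With high probability, the second and third terms are then uniformly bounded by
$$
C(\|U_F\|+\tau^2)\sqrt{p\log p/n}\le C\tau\|U_F\|+C\tau^2 .
$$

For the last term we decompose $F$ by scale. Rename each occupied level by the number of variables at lower levels. This leaves $F$ unchanged. Write the levels with $h=\lceil\log_2p\rceil$ binary digits, most significant first. Let $F_\ell$ contain the pairs $(k,j)\in F$ for which $\sigma(k)$ and $\pi(j)$ first differ in digit $\ell$. The sets $F_1,\dots,F_h$ partition $F$ and have two useful properties.

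- There are at most $2^{2p\ell}$ possible sets $F_\ell$, because the first $\ell$ digits of the $2p$ levels determine $F_\ell$.
- We have $|F_\ell|\le4p^22^{-\ell}$. Indeed, $(k,j)\in F_\ell$ forces $\pi(j)-2^{h-\ell+1}<\sigma(k)<\pi(j)$. After the renaming, at most $2^{h-\ell+1}$ rows satisfy this for a given $j$.

By Markov's inequality, $\sum_{k,j}Z_{kj}^4\le Cp^2/n^2$ with high probability. Cauchy–Schwarz then gives, for every possible $F_\ell$,
$$
\|Z_{F_\ell}\|\le|F_\ell|^{1/4}\Big(\sum_{k,j}Z_{kj}^4\Big)^{1/4}\le C2^{-\ell/4}\frac p{\sqrt n}.
$$
Condition on $Z$ and apply (6) to $Z'$, with $x=Cp\ell$ at scale $\ell$. A union bound over all scales and all possible $F_\ell$ gives
$$
\sup_F|\langle Z_F,Z'\rangle|\le C\sum_{\ell\ge1}2^{-\ell/4}\frac p{\sqrt n}\sqrt{\frac{p\ell}n}\le C\tau^2 .
$$

Thus (7) equals $\|U_F\|^2+O(\tau\|U_F\|+\tau^2)$, uniformly in $F$. Treating $\|U_F\|\le\tau$ and $\|U_F\|>\tau$ separately gives $|\widehat\phi(F)-\|U_F\||\le C\tau$. Since $\|U_F\|=(1+O(r))\|W_F\|$ and $r\le\tau$, we obtain (3) for large $C_*$.

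Minimizing (3) over $s$-layouts proves (i). It follows that $\widehat{\operatorname{fb}}_s\le\gamma/5$ under $H_0$ and $\widehat{\operatorname{fb}}_s\ge3\gamma/5$ under $H_1$, which proves (ii).

For (iii), a minimizing layout has score at most $\gamma/5$, so (3) gives $\|W_F\|\le\gamma/2$. By (5) and Lemma 2.3, it has $\sigma=\pi$ in the true row labeling. ∎

*Proof of Corollary 5.3.* The upper bounds are Theorem 5.1 and Lemma D.2(iii). The lower bounds are Theorems 3.1 and 3.2, except for estimation in the sparse regime. There, an estimate of $W$ with error $\gamma$ determines $\operatorname{fb}_1$ to within $\gamma$. It therefore gives a test at separation $3\gamma$, and Theorem 3.1(b) applies. ∎

### D.4 Proof of Theorem 5.2

We use two published results.

- **Grothendieck's inequality** (Alon and Naor, 2006). Let $\|A\|_G$ be the maximum of $\sum_{k,j}A_{kj}\langle x_k,y_j\rangle$ over vectors of norm at most one. This norm is the value of a semidefinite program, and $\|A\|_G\le2\max_{x,y\in\{\pm1\}^p}x^\top Ay$.
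- **Feedback arc set approximation** (Even et al., 1998). Given nonnegative arc weights on $p$ nodes, one can find in polynomial time an order whose total backward weight is at most $O(\log p\log\log p)$ times the minimum.

*Step 1: find a pilot.* Define $G_\alpha(w)=\widehat\Sigma^{-1/2}\widehat H_\alpha(w)\widehat\Sigma^{-1/2}$. The matrix $O=\Sigma^{-1/2}M$ is orthogonal, with columns $o_k=\Sigma^{1/2}w_k$. By (1) and Lemma D.1, uniformly in $w$,
$$
\big\|G_\alpha(w)-O\operatorname{diag}\big(h_{\alpha,k}((M^\top w)_k)\big)O^\top\big\|_{\rm op}\le Cr. \tag{8}
$$
For each $j$ and $\alpha$, let $E_{j,\alpha}$ be spanned by the eigenvectors of $G_\alpha(e_j)$ whose eigenvalues have absolute value at least $\kappa/2$. We have $|h_{\alpha,k}(u)|\le C|u|$ and $\|M^\top e_j\|\le\sqrt\lambda$. Weyl's inequality therefore bounds $\dim E_{j,\alpha}$ by a constant. Reject if this bound fails.

Take an $\eta_0$-net of the unit sphere of each $E_{j,\alpha}$, where $\eta_0$ is a small constant. For each net point $v$ and each probe $\alpha'$, compute a unit eigenvector $v'$ of $G_{\alpha'}(\widehat\Sigma^{-1/2}v)$ with largest absolute eigenvalue. This produces $O(p)$ candidates $\widehat\Sigma^{-1/2}v'$.

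Keep the $[p]$-certified candidates, for which (2) is a single spectral condition. Choose one from each group, and reject unless there are $p$ groups. By Lemma D.2(ii), any pilot that survives has row errors $O(r)$, under either hypothesis.

Suppose the model is acyclic, and fix $j$. By (5) and Lemma 4.1, some probe has $|h_{\alpha,j}(M_{jj})|\ge\kappa$. By (8), $o_j$ is an eigenvector of $G_\alpha(e_j)$ for this value, up to a residual of norm $O(r)$. Hence it lies within $O(r)$ of $E_{j,\alpha}$, and some net point $v$ lies within $\eta_0+O(r)$ of $o_j$.

For this $v$ and a suitable $\alpha'$, the $j$th diagonal entry in (8) has absolute value at least $3\kappa/4$. All other entries have absolute value at most $\kappa/4$. The Davis–Kahan theorem gives $v'=\pm o_j+O(r)$, with a constant that does not depend on $C_1$. By Lemma D.2(i), the candidate is certified. Thus Step 1 succeeds under the null.

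*Step 2: label the rows.* Find a perfect matching among the entries with $|\widetilde W_{kj}|\ge\lambda^{-1/2}/2$, and reject if there is none. Label each row by its matched variable.

Under the null, (5) shows that these entries include the true diagonal and lie in the support of $W$. The support of a triangular matrix has only one perfect matching, so the labels are correct.

*Step 3: construct nonnegative weights.* Run Steps 3–5 of Algorithm 1 with this pilot. The proof of (3) applies unchanged. Compute a third estimate $\widehat W''=U+Z''+R''$ on the fourth fold.

By (6), with high probability $\max_{k,j}|Z''_{kj}|\le t_*:=C\sqrt{\log p/n}$. Let $\mathcal S=\{(k,j):|\widehat W''_{kj}|>2t_*\}$. On $\mathcal S$, the magnitudes of $\widehat W''_{kj}$ and $(U+R'')_{kj}$ agree within a factor two. Off $\mathcal S$, the latter is at most $3t_*$. Therefore
$$
\|U_{\mathcal S^c}\|\le Cp\sqrt{\log p/n}. \tag{9}
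$$
Put $\bar U=U+(R+R')/2$, and define
$$
Y=(\widehat W\circ\widehat W')_{\mathcal S^c},\qquad Q=(\bar U\circ\bar U)_{\mathcal S^c}.
$$
The matrix $Y$ is observed, the matrix $Q$ is entrywise nonnegative, and
$$
Y-Q=\Big[-\tfrac14(R-R')\circ(R-R')+(U+R+Z)\circ Z'+(U+R')\circ Z\Big]_{\mathcal S^c}.
$$
The absolute entries of the first term sum to $O(\tau^4)$. In each of the other two terms, the first factor and $\mathcal S$ are independent of the second factor. The first factors, restricted to $\mathcal S^c$, have norm at most $Cp\sqrt{\log p/n}$, by (9) and $\|Z\|\le Cp/\sqrt n$.

Apply (6) with $x=Cp$ to each of the $4^p$ pairs of sign vectors. Grothendieck's inequality gives $\|Y-Q\|_G\le C\tau^2\sqrt{\log p}$ with high probability.

By semidefinite programming, find an entrywise nonnegative $\widehat Q$ that minimizes $\|Y-\widehat Q\|_G$ to additive accuracy $\tau^2$. Then $\|\widehat Q-Q\|_G\le C\tau^2\sqrt{\log p}$.

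The indicator of each set $F_\ell$ from Section D.3 has the form $\langle x_k,y_j\rangle$. Each vector is either zero, according to digit $\ell$ of its level, or the basis vector indexed by the first $\ell-1$ digits. Summing over $\ell$ gives
$$
\Big|\sum_{(k,j)\in F}(\widehat Q-Q)_{kj}\Big|\le C\tau^2(\log p)^{3/2}
$$
for every layout. Define the nonnegative weights $\Omega=\widehat Q+(\widehat W''\circ\widehat W'')_{\mathcal S}$, and write $\Omega(F)$ for their sum over $F$. The three remainders have norm $O(\tau^2)$ and $\Gamma_k=1+O(r)$. Hence, uniformly in $F$,
$$
\Omega(F)+\tau^2(\log p)^{3/2}\ \asymp\ \|W_F\|^2+\tau^2(\log p)^{3/2}. \tag{10}
$$

*Step 4: order and check.* Give each arc $j\to k$ with $j\ne k$ the weight $\Omega_{kj}$. Run the feedback arc set approximation to obtain an order $\widehat\pi$. Put $\widehat F=F(\widehat\pi,\widehat\pi)$, and accept exactly when $\widehat\phi(\widehat F)\le\gamma/2$.

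Under the null, (10) shows that a true order has weight $O(\tau^2(\log p)^{3/2})$. The approximation guarantee and (10) then give
$$
\|W_{\widehat F}\|^2\le C\tau^2(\log p)^3\le\gamma^2/25 .
$$
The order is $\gamma$-accurate, and the test accepts by (3).

If $\operatorname{fb}_1\ge\gamma$ and the test has not already rejected, then $\widehat F$ is the backward set of a $1$-layout, whichever matching Step 2 chose. Thus $\|W_{\widehat F}\|\ge\gamma$. By (3), $\widehat\phi(\widehat F)\ge3\gamma/5$, and the test rejects.

The procedure consists of polynomially many sample means, eigendecompositions and regressions, one matching, one semidefinite program and one call to the approximation algorithm. It therefore runs in polynomial time. ∎
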